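# When adaptive players become the committed players: convergence across generations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Funai (2023), logit learners who observe foregone payoffs meet both each other and committed players. We let each generation of learners become committed to what it has learned, and ask whether behaviour converges across generations. An age profile gives the probabilities with which a learner meets her own generation and each older one. It *settles* a class of finite two-player games if behaviour converges almost surely in every game of the class, for every precision and initial history, and for all initial assessments and weighting parameters, which may vary across generations. When learners meet only peers and parents, common-interest games are settled if and only if the peer share equals 1/2, and zero-sum games if and only if it is at least 2/3. With finitely many older generations, the profiles that settle common-interest games are exactly the mixtures of trapezoidal weights, and we also give an exact criterion for zero-sum games. No age profile, finite or infinite, settles both classes.

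**Keywords:** Adaptive learning; committed players; intergenerational transmission; quantal response equilibrium; potential games; zero-sum games

**JEL classification:** C72; C73; D83

## 1 Introduction

Newcomers to a society learn how to behave partly from each other and partly from people whose habits are already fixed. Funai (2023) models this by matching adaptive players with committed players, and gives conditions under which the former adopt the equilibrium of the latter. That paper also suggests where committed players come from: they may be former adaptive players whose learning has locked in. If so, today's learners are tomorrow's committed players, and any departure from the old convention becomes part of the next generation's environment. Does the resulting sequence of conventions converge? How does the answer depend on who meets whom?

We study these questions in common-interest and zero-sum games. In both classes, each generation approaches the logit equilibria of the environment that it faces. Any failure to converge across generations is therefore due to transmission.

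We start with learners who meet a peer with probability $p$ and a member of their parents' generation otherwise. Convergence in all common-interest games requires exactly $p=1/2$. At that value, each change of convention raises the common payoff plus an entropy term. Convergence in all zero-sum games holds exactly when $p\ge 2/3$. This threshold comes from an identity among the relative entropies of three consecutive generations in which the payoffs do not appear.

We then let a learner meet the generation $k$ steps older than her own with probability $w_k$. We ask which profiles $w$ guarantee convergence for all precisions, histories, initial assessments and weighting parameters. Among finite profiles, those that do so in all common-interest games are exactly the mixtures of the vectors $\frac1j(\frac12,1,\dots,1,\frac12)$. For zero-sum games we give a necessary and sufficient linear feasibility condition, which is met whenever $w_0\ge2/3$ or $w$ is convex.

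The two guarantees are incompatible, even with infinitely many older generations. Zero-sum games require that peers be met strictly more often than any single older generation. Common-interest games require that some older generation be met at least as often as peers.

Section 2 treats peers and parents, and Section 3 treats general age profiles. Section 4 considers generations that all start alike. Section 5 discusses earlier work and Section 6 concludes. Proofs are in the appendices.

## 2 The simplest case: peers and parents

There are two types of players, $i\in\{1,2\}$, with finite action sets $S_i$ of at least two elements. Type $i$ receives $\pi_i(s,t)$ from choosing $s$ against $t$. Let $X=\Delta(S_1)\times\Delta(S_2)$, with the Euclidean norm, and let $e_s\in X$ represent the pure profile $s$. Define
$$(Uy)_{i,s}:=\sum_{t\in S_{-i}}\pi_i(s,t)\,y_{-i,t},\qquad a(x,y):=x\cdot Uy .$$
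The game has *common interests* if $\pi_1(s,t)=\pi_2(t,s)$, so that $U$ is symmetric. It is *zero-sum* if $\pi_1(s,t)=-\pi_2(t,s)$, so that $U$ is skew-symmetric.

For a precision $\sigma>0$, the logit choice rule is
$$\ell(Q)_{i,s}:=\frac{e^{\sigma Q_{i,s}}}{\sum_{t\in S_i}e^{\sigma Q_{i,t}}}.$$
A logit quantal response equilibrium (LQRE; McKelvey and Palfrey, 1995) is a solution of $x=\ell(Ux)$. We use the scaled entropy and relative entropy
$$h(x):=-\frac1\sigma\sum_{i,s}x_{i,s}\log x_{i,s},\qquad D(x',x):=\frac1\sigma\sum_{i,s}x'_{i,s}\log\frac{x'_{i,s}}{x_{i,s}} .$$

A generation learns as in Section 3 of Funai (2023). There is one adaptive player and one committed player of each type, and the committed players follow $\bar x\in X$. Fix the *peer share* $p\in(0,1)$, and put $q:=1-p$ and $r:=1/(2-p)$. In each period one pair is drawn, independently of the past. The two adaptive players are drawn with probability $rp$. Each adaptive player is drawn with the committed player of the other type with probability $rq$. Thus an adaptive player who plays meets her peer with probability $p$.

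In period $n$, the adaptive players hold assessments $Q_n$ and choose independently according to $\ell(Q_n)$. They observe foregone payoffs and update by
$$Q_{n+1,i,s}=Q_{n,i,s}+\lambda_n\mathbb 1_{n,i}\big(\pi_i(s,s_{n,-i})-Q_{n,i,s}\big),$$
where $\mathbb 1_{n,i}$ indicates that $i$ plays and $s_{n,-i}$ is her opponent's action. The initial assessments $Q_0$ and the weighting parameters $\lambda_n\in[0,1]$ are deterministic. The latter are shared by the two players and satisfy
$$\sum_n\lambda_n=\infty,\qquad\sum_n\lambda_n^2<\infty. \tag{1}$$
Adding a function of the opponent's action to $\pi_i$ shifts all of $i$'s assessments equally. Our results for common-interest games therefore extend to exact potential games (Monderer and Shapley, 1996).

**Lemma 1.** In a common-interest or zero-sum game, almost surely every limit point of $\ell(Q_n)$ solves
$$x=\ell\big(U(px+q\bar x)\big). \tag{2}$$
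In a zero-sum game, (2) has a unique solution, and the LQRE is also unique.

*Proof.* See Appendix A. □

We now link the generations. Fix $x^0\in X$. Generation $g\ge1$ runs the process above with $\bar x=x^{g-1}$, using its own initial assessments $Q_0^g$ and weighting parameters $\lambda^g_n$. It then commits to the limit $x^g$ of its choice probabilities. If there are several limit points, it takes the lexicographically smallest. We call the generations *identical* if $Q^g_0$ and $\lambda_n^g$ do not depend on $g$.

In the *pedestrians' game*, each player chooses $L$ or $R$, and both receive 1 if the choices agree and 0 otherwise.

**Proposition 1.**

(i) Let $p=1/2$. In every common-interest game, $x^g$ almost surely converges to an LQRE. Moreover, the common payoff plus entropy, $\frac12a(x^g,x^g)+h(x^g)$, rises by $D(x^{g-1},x^g)$ in generation $g$.

(ii) Let $p\ne1/2$. In the pedestrians' game with $x^0=e_{(L,R)}$, identical generations and sufficiently large $\sigma$, $x^g$ almost surely fails to converge.

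*Proof.* See Appendix B. □

The two failures differ. For $p<1/2$, each type adapts to the parent of the other type, and miscoordination is reproduced with the sides exchanged. For $p>1/2$, peers can sustain a convention of their own, and some generation always eventually does.

**Proposition 2.** Consider zero-sum games.

(i) Almost surely, for every $g\ge1$,
$$(p-q)D(x^g,x^{g+1})+pD(x^{g+1},x^g)+qD(x^{g-1},x^{g+1})=qD(x^{g-1},x^g). \tag{3}$$

(ii) If $p\ge2/3$, then $x^g$ almost surely converges to the LQRE. If $p>2/3$, the duality gap of $y^g:=px^g+qx^{g-1}$ satisfies
$$\max_{x\in X}a(x,y^g)\le q(\Delta+H)\Big(\frac{1-p}{2p-1}\Big)^{g-1}+H,$$
where $\Delta:=\max\pi_1-\min\pi_1$ and $H:=\sigma^{-1}\log(|S_1||S_2|)$.

(iii) If $p<2/3$, then in rock-paper-scissors with a suitable $x^0$ and sufficiently large $\sigma$, $x^g$ almost surely fails to converge.

*Proof.* See Appendix C. □

The geometric rate in (ii) depends on neither the game nor the precision. No peer share satisfies both Proposition 1(i) and Proposition 2(ii), so we next ask whether contact with grandparents and older generations removes the conflict.

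## 3 Generalisation

### 3.1 Age profiles and cycles

An *age profile* is a probability vector $w=(w_k)_{k\ge0}$ with $0<w_0<1$. We set $w_k=0$ for $k<0$. The *depth* of $w$ is $K:=\sup\{k:w_k>0\}$, which may be infinite.

An initial history $(x^g)_{g\le0}$ in $X$ is given. A learner of generation $g$ who plays meets generation $g-k$ with probability $w_k$. This is the process of Section 2 with $p=w_0$ and $q\bar x=\sum_{k\ge1}w_kx^{g-k}$. By Lemma 1, in both classes of games we have almost surely
$$x^g=\ell(Uy^g),\qquad y^g:=\sum_{k\ge0}w_kx^{g-k},\qquad g\ge1. \tag{4}$$
In particular, if $x^g$ converges, its limit is an LQRE.

**Definition 1.** An age profile *settles* a class of games if $x^g$ converges almost surely for every game in the class, every $\sigma>0$, every initial history, and all $(Q^g_0)_g$ and $(\lambda^g_n)_{g,n}$ satisfying (1) in each generation.

The following obstruction turns out to be the only one at finite depth. Write $\mathbb Z_N$ for the integers modulo $N$. A function $u$ on $\mathbb Z_N$ or $\mathbb Z$ is *even* if $u(-j)=u(j)$ and *odd* if $u(-j)=-u(j)$.

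**Definition 2.** A *cycle* for $w$ is a function $u:\mathbb Z_N\to\mathbb R$, with $N\ge2$, such that
$$\varphi(j):=\sum_{k\ge0}w_ku(j+k)$$
satisfies $\varphi(0)>\varphi(j)$ for every $j\ne0$ in $\mathbb Z_N$.

To interpret this, take $S_1=S_2=\mathbb Z_N$ and $\pi_i(s,t)=u(s-t)$. This game has common interests if $u$ is even and is zero-sum if $u$ is odd. If every generation $g$ plays action $g$, then a learner of generation $g$ earns $\varphi(j)$ from action $g+j$. A cycle thus makes it strictly optimal for every generation to move one step beyond its parents.

**Lemma 2.** If $w$ has an even cycle, it does not settle common-interest games. If $w$ has an odd cycle, it does not settle zero-sum games. In the latter case, in the game above with a suitable history and large $\sigma$, convergence fails almost surely for all initial assessments and weighting parameters.

*Proof.* See Appendix D. □

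A *multiplier* is a nonnegative sequence $m=(m_j)_{j\in\mathbb Z}$ with $m_0=0$ and $|m|:=\sum_jm_j\le1$. Write $(m*w)_t:=\sum_jm_jw_{t-j}$.

**Lemma 3.** If $w$ has no even cycle, then $w-m*w$ is odd for some multiplier $m$. If $w$ has no odd cycle, then $w-m*w$ is even for some multiplier $m$.

*Proof.* See Appendix E. □

### 3.2 Common-interest games

**Proposition 3.** For an age profile of finite depth $K$, the following are equivalent.

(i) $w$ settles common-interest games.

(ii) $w$ has no even cycle.

(iii) There are $v_0\ge v_1\ge\dots\ge v_{K-1}>0$ such that, with $v_{-1}=v_K=0$,
$$w_k=\tfrac12(v_{k-1}+v_k),\qquad k=0,\dots,K. \tag{5}$$

*Proof.* See Appendix F. □

Condition (iii) says that $w$ is a mixture of the trapezoidal weights $\frac1j(\frac12,1,\dots,1,\frac12)$ on ages $0,\dots,j$. The $j$-th of these has coefficient $j(v_{j-1}-v_j)$. In particular, even and odd ages must each receive total probability $1/2$. At depth two, the condition is that $w_1=1/2$ and $w_0\ge w_2$.

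### 3.3 Zero-sum games

**Proposition 4.** For an age profile of finite depth, the following are equivalent.

(i) $w$ settles zero-sum games.

(ii) $w$ has no odd cycle.

(iii) $w-m*w$ is even for some multiplier $m$.

When they hold, $x^g$ converges to the LQRE exponentially fast in $g$.

*Proof.* See Appendix G. □

**Corollary 1.** An age profile of finite depth settles zero-sum games if $w_0\ge2/3$, or if $w_{k-1}+w_{k+1}\ge2w_k$ for all $k\ge1$.

*Proof.* See Appendix G. □

By Proposition 2(iii), $2/3$ is the smallest peer share that suffices however the remaining contacts are spread over finitely many ages. A suitable spread permits much less: the convex profile with $w_k$ proportional to $K+1-k$ has $w_0=2/(K+2)$.

### 3.4 No age profile settles both classes

**Proposition 5.** Let $w$ have finite or infinite depth.

(i) If $w$ settles common-interest games, then $w_0\le\max_{k\ge1}w_k$.

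(ii) If $w$ settles zero-sum games, then $w_0>\max_{k\ge1}w_k$.

Hence no age profile settles both classes.

*Proof.* See Appendix H. □

If peers are the most frequent contacts, then in a coordination game with many actions each generation can establish a new convention. If they are not, then in some zero-sum game each generation keeps moving in response to its elders.

## 4 Locking in, and identical generations

For common-interest games, the proof of Lemma 2 uses initial assessments and weighting parameters that vary with the generation. In this section we give results for identical generations. Both arguments rest on a version of the lock-in property in Proposition 8 of Funai (2023) that is uniform in the behaviour of the committed players.

For a pure profile $s$, define its *margin* in $Q$ by
$$\operatorname{mar}_s(Q):=\min_i\min_{t\ne s_i}(Q_{i,s_i}-Q_{i,t}).$$

**Lemma 4.** Fix a game, $p$, and $\eta,\varepsilon>0$. There is $\bar\sigma$ with the following property. Let $\sigma>\bar\sigma$, and let $s$ and $\bar x$ satisfy $\operatorname{mar}_s(U(pe_s+q\bar x))\ge\eta$. Then, conditional on any history up to period $n_0$ with $\operatorname{mar}_s(Q_{n_0})\ge\eta/2$,
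$$\mathbb P\big(\|\ell(Q_n)-e_s\|\le\varepsilon\text{ for all }n\ge n_0\big)\ge1-C\sum_{n\ge n_0}\lambda_n^2 .$$
The constant $C$ depends only on the game, $\eta$ and a bound on $\|Q_0\|$.

*Proof.* See Appendix I. □

Following Morris et al. (1995), call $s$ *strictly $w_0$-dominant* if each $s_i$ is the unique best reply to every mixed action that puts probability at least $w_0$ on $s_{-i}$.

**Proposition 6.** Let the generations be identical, let $s$ be strictly $w_0$-dominant, and let $\varepsilon>0$. For sufficiently large $\sigma$ and every initial history, almost surely $\|x^g-e_s\|\le\varepsilon$ for infinitely many $g$. If, in addition, the game has common interests and $w$ satisfies Proposition 3(iii), then $x^g$ almost surely converges to an LQRE within $\varepsilon$ of $e_s$.

*Proof.* See Appendix J. □

Thus, when peers and parents are met equally often, transmission selects a strictly $1/2$-dominant equilibrium of a common-interest game whenever there is one. The selection occurs almost surely at a fixed, large precision.

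## 5 Literature Review

The process within a generation is that of Funai (2023), who holds the committed players' behaviour fixed. Proposition 6 of that paper shows that behaviour which learners reproduce exactly must be an LQRE, and so identifies the stationary points of (4). We determine when such points are approached.

Our Lemma 1 adapts the convergence arguments for stochastic fictitious play of Hofbauer and Sandholm (2002) and Hofbauer and Hopkins (2005). Lemma 4 is a variant of the lock-in results of Benaïm and Hirsch (1999) and Funai (2023). We claim no novelty for these two lemmas. In that literature, a single learning rule converges in both of our classes of games. Proposition 5 shows that this joint guarantee is lost when the learners are successively replaced.

Schotter and Sopher (2003) study the transmission of conventions between generations experimentally, and Acemoglu and Jackson (2015) study norms among forward-looking overlapping generations. In Young (1993), new players respond to samples from a finite record of past play. The alternating miscoordination that we find for $p<1/2$ is familiar from such best-reply models. Our generations also reach an equilibrium among themselves, so that $x^g$ appears on both sides of (4). The weight on this term drives the results.

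The duality between cycles and multipliers is borrowed from control theory. Our multipliers are discrete-time versions of those of Zames and Falb (1968). Zhang et al. (2022) derive dual obstructions to their existence. Kharitenko and Scherer (2022) use linear programming on roots of unity to show that the multiplier test is exact for a uniform gain bound over slope-restricted nonlinearities of all dimensions. Goujaud et al. (2023) use symmetric cycles to disprove convergence of a momentum method.

These results do not cover (4), where the logit map is composed with an arbitrary symmetric or skew-symmetric matrix. The usual strict frequency inequality then becomes an equality. We solve that equality in closed form in the symmetric case. In both cases, at finite depth, we prove convergence up to and including the boundary, and every failure is witnessed by a single finite game.

Finally, the Lyapunov function in Proposition 3 uses the familiar fact that the increment of a quadratic form is given exactly by its gradient at the midpoint. The passage to convergence of the whole sequence follows the Łojasiewicz method, as in Absil et al. (2005).

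## 6 Conclusion

When committed players are former learners, the age distribution of contacts determines whether conventions are guaranteed to converge. We have characterised the finite age profiles that give this guarantee in common-interest games and in zero-sum games, and shown that no profile gives both.

Two questions remain open. First, requiring identical generations changes nothing for zero-sum games or at depth one. At greater depth, it might enlarge the set of profiles that give almost sure convergence in common-interest games. Second, the least peer share that can settle zero-sum games at depth $K$ lies between $1/(K+1)$ and $2/(K+2)$, by Proposition 5 and Corollary 1. We have proved its value only for $K=1$.

## Appendix A Proof of Lemma 1

We first record two facts that are used throughout. If $x=\ell(Q)$, then $Q$ and $\sigma^{-1}\log x$ differ by a constant for each player. Hence
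$$(x-x')\cdot Q+h(x)-h(x')=D(x',x)\qquad\text{for all }x'\in X. \tag{6}$$
Also, Pinsker's inequality gives $D(x',x)\ge\|x'-x\|^2/(2\sigma)$.

The updating rule can be written as
$$Q_{n+1}=Q_n+r\lambda_n\big(U(p\ell(Q_n)+q\bar x)-Q_n\big)+\lambda_nM_{n+1}, \tag{7}$$
where $(M_n)$ is a martingale difference sequence. Each assessment is a convex combination of its initial value and payoffs. So $Q_n$ and $M_n$ are bounded by a constant that depends only on the game and $\|Q_0\|$.

Let $P$ subtract from each assessment the mean of that player's assessments. Since $\ell\circ P=\ell$, the sequence $PQ_n$ is a stochastic approximation of
$$\dot Q=rP\,\Gamma(Q),\qquad\Gamma(Q):=U(p\ell(Q)+q\bar x)-Q,$$
on the range of $P$. Its rest points form a compact set $\Lambda$ and correspond to the solutions of (2).

We use the following consequence of Benaïm (1999, Propositions 4.1, 4.2 and 6.4 and Theorem 5.7). Suppose that a continuous function is strictly monotone, in a fixed direction, along all trajectories outside $\Lambda$, and that its set of values on $\Lambda$ has empty interior. Then, under (1) and the bounds above, all limit points almost surely lie in $\Lambda$.

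The Jacobian $\ell'(Q)$ is symmetric and positive semidefinite, and its kernel is that of $P$. In a common-interest game, let $\Psi(x):=\frac p2a(x,x)+qa(x,\bar x)+h(x)$. Along a trajectory,
$$\frac d{dt}\Psi(\ell(Q))=r\,\Gamma(Q)\cdot\ell'(Q)\Gamma(Q),$$
which is positive outside $\Lambda$. The points of $\Lambda$ are critical points of the smooth function $\Psi\circ\ell$. By Sard's theorem, their values form a null set.

In a zero-sum game, let $\hat x$ solve (2), which is possible by Brouwer's theorem. Put $\hat Q:=U(p\hat x+q\bar x)$ and $x:=\ell(Q)$. Skew-symmetry and (6) give
$$\frac d{dt}D(\hat x,x)=r(x-\hat x)\cdot\big(pU(x-\hat x)+\hat Q-Q\big)=-r\big(D(x,\hat x)+D(\hat x,x)\big).$$
This is negative unless $x=\hat x$, which proves uniqueness and convergence. The same calculation with $p=1$ shows that the LQRE is unique.

## Appendix B Proof of Proposition 1

Appendices B and C use results of Sections 3 and 4, whose proofs do not depend on them.

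Part (i) is the case $K=1$, $v_0=1$ of Proposition 3 and of equation (8) below.

For (ii), first let $p>1/2$. Both $(L,L)$ and $(R,R)$ are strictly $p$-dominant. By Proposition 6, $x^g$ comes close to each of them infinitely often.

Now let $p<1/2$, and choose $\varepsilon\in(0,1/2)$ with $q(1-\varepsilon)>1/2$. Suppose that $\|x^{g-1}-e_{(L,R)}\|\le\varepsilon$. Whatever $x^g$ is, the margin of $(R,L)$ in $U(px^g+qx^{g-1})$ is at least $2q(1-\varepsilon)-1>0$. For large $\sigma$, equation (2) then gives $\|x^g-e_{(R,L)}\|\le\varepsilon$. By symmetry, the sequence alternates between the two neighbourhoods forever.

## Appendix C Proof of Proposition 2

Write $h_g:=h(x^g)$, $t_g:=a(x^g,x^{g-1})$ and $\tau:=a(x^{g+1},x^{g-1})$. Apply (6) twice to generation $g$ and once to generation $g+1$. By skew-symmetry,
$$\begin{aligned}
D(x^{g-1},x^g)&=t_g+h_g-h_{g-1},\\
D(x^{g+1},x^g)&=qt_g-pt_{g+1}-q\tau+h_g-h_{g+1},\\
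D(x^{g-1},x^{g+1})&=qt_{g+1}+qt_g+p\tau+h_{g+1}-h_{g-1}.
\end{aligned}$$
Add $p$ times the second line to $q$ times the third. The terms in $\tau$ cancel. Since $p+q=1$, the right-hand side is
$$q(t_g+h_g-h_{g-1})-(p-q)(t_{g+1}+h_{g+1}-h_g).$$
The first line, applied at $g$ and at $g+1$, now yields (3).

Convergence for $p\ge2/3$ is a case of Corollary 1. For the rate, (3) gives
$$D(x^{g-1},x^g)\le\Big(\frac q{p-q}\Big)^{g-1}D(x^0,x^1),$$
and $D(x^0,x^1)=t_1+h_1-h_0\le\Delta+H$. By (6) and $0\le h\le H$, every $x\in X$ satisfies
$$a(x,y^g)\le qt_g+h_g=qD(x^{g-1},x^g)+ph_g+qh_{g-1}\le qD(x^{g-1},x^g)+H .$$
This proves (ii).

Rock-paper-scissors corresponds to $N=3$ and $(u(0),u(1),u(2))=(0,1,-1)$. Then $(\varphi(0),\varphi(1),\varphi(2))=(q,p-q,-p)$, so $u$ is an odd cycle when $p<2/3$. Lemma 2 gives (iii).

## Appendix D Proof of Lemma 2

Take the game associated with the cycle. Let $e^g$ be the pure profile $(g,g)$ modulo $N$, and let $2\eta:=\min_{j\ne0}(\varphi(0)-\varphi(j))$. By continuity, there is $\varepsilon\in(0,1/2)$ with the following property. Whenever $\|x^{g-k}-e^{g-k}\|\le\varepsilon$ for all $k\ge1$, the margin of $(g,g)$ in
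$$U\Big(w_0e^g+\sum_{k\ge1}w_kx^{g-k}\Big)$$
is at least $\eta$. Take $\sigma>\bar\sigma$ as in Lemma 4.

Set $x^g=e^g$ for $g\le0$. For $g\ge1$, set $Q_0^g=\eta e^g$ and $\lambda_n^g=1/(n+n_g)$, where $n_g$ grows so fast that $C\sum_g\sum_n(\lambda^g_n)^2<1/2$. Apply Lemma 4 with $n_0=0$ to each generation in turn. With probability greater than $1/2$, we obtain $\|x^g-e^g\|\le\varepsilon$ for every $g$. Such a sequence does not converge.

In a zero-sum game, Lemma 1 shows that the history determines $(x^g)$ almost surely, whatever the initial assessments and weighting parameters. The failure therefore has probability one for all of them.

## Appendix E Proof of Lemma 3

Suppose that there is no even cycle, and fix $N\ge2$. The maps $u\mapsto\varphi(0)-\varphi(j)$, for $j\ne0$, are linear functionals on the even functions on $\mathbb Z_N$. No $u$ makes all of them positive. By Gordan's theorem, some convex combination of them vanishes. Denote its coefficients by $m^N_j$, and put $m_0^N=0$. The combination equals $\sum_{t\in\mathbb Z_N}c^N_tu(t)$, where
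$$c^N_t:=\sum_{k\equiv t\ (\mathrm{mod}\ N)}w_k-\sum_{k\ge0}w_k\,m^N_{(t-k)\bmod N}.$$
So $c^N$ is orthogonal to all even functions, which means that it is odd.

By a diagonal argument, choose $N\to\infty$ such that $m^N_{j\bmod N}\to m_j$ for each $j\in\mathbb Z$. The limit $m$ is a multiplier. Since $w$ is summable, dominated convergence gives $c^N_{t\bmod N}\to(w-m*w)_t$ for each $t$. Hence $w-m*w$ is odd.

Exchanging "even" and "odd" proves the other statement.

## Appendix F Proof of Proposition 3

Lemma 2 shows that (i) implies (ii). Write $W(z):=\sum_kw_kz^k$.

**(ii) implies (iii).** By Lemma 3, $c:=w-m*w$ is odd for some multiplier $m$. For $|t|>K$, both $c_t$ and $c_{-t}$ are nonpositive, so both vanish. Since
$$(m*w)_{j+K}\ge m_jw_K\qquad\text{and}\qquad(m*w)_j\ge m_jw_0,$$
the support of $m$ lies in $\{-K,\dots,-1\}$. Also $1-|m|=\sum_tc_t=0$.

Put $f(z):=1-\sum_{j=1}^Km_{-j}z^j$. The oddness of $c$ reads
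$$f(1/z)W(z)+f(z)W(1/z)=0. \tag{$*$}$$
The coefficient of $z^K$ gives $m_{-K}=w_K/w_0>0$. Thus $f(z)=(1-z)V(z)$, where $V$ has degree $K-1$. Its coefficients $V_k=\sum_{j>k}m_{-j}$ are positive and nonincreasing.

We show that $V$ divides $W$. Let $V(\zeta)=0$. Then $\zeta\ne1$. Also $|\zeta|\ge1$, because $f$ has no zeros in the open unit disc.

If $|\zeta|>1$, then $f(1/\zeta)\ne0$. By $(*)$, $W$ vanishes at $\zeta$ to at least the same order as $f$.

If $|\zeta|=1$, then $\zeta^j=1$ whenever $m_{-j}>0$. So $\zeta$ is a root of unity, of some order $N\ge2$, and $f(\zeta z)=f(z)$. In particular, $\zeta$ is a simple zero of $f$, as 1 is. Replace $z$ by $\zeta z$ in $(*)$, divide by $f(z)$, and let $z\to1$. Since $f(1/z)/f(z)\to-1$, we get $W(\zeta)=W(1/\zeta)$, so $W(\zeta)$ is real. The even function $u(j):=W(\zeta)\operatorname{Re}\zeta^j$ on $\mathbb Z_N$ then has
$$\varphi(j)=W(\zeta)^2\operatorname{Re}\zeta^j .$$
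It is a cycle unless $W(\zeta)=0$. Hence $W(\zeta)=0$.

It follows that $W(z)=(\alpha+\beta z)V(z)$. Substituting in $(*)$ gives $(\alpha-\beta)(2-z-1/z)=0$, so $\alpha=\beta=w_0$. Then (5) holds with $v_k=2w_0V_k$.

**(iii) implies (i).** We show that every sequence satisfying (4) converges. By (5), $\sum_kv_k=1$. Put $\theta_j:=v_{j-1}-v_j\ge0$ for $1\le j\le K$, and define
$$b^g:=\sum_{k=0}^{K-1}v_kx^{g-k},\qquad E_g:=\tfrac12a(b^g,b^g)+\sum_{k=0}^{K-1}v_kh(x^{g-k}).$$
Then
$$y^g=\tfrac12(b^g+b^{g-1}),\qquad b^g-b^{g-1}=\sum_j\theta_j(x^g-x^{g-j}).$$
Symmetry of $a$ gives $\frac12a(b^g,b^g)-\frac12a(b^{g-1},b^{g-1})=a(b^g-b^{g-1},y^g)$. Together with (6), this yields
$$E_g-E_{g-1}=\sum_j\theta_j\big[a(x^g-x^{g-j},y^g)+h(x^g)-h(x^{g-j})\big]=\sum_j\theta_jD(x^{g-j},x^g). \tag{8}$$
So the bounded sequence $E_g$ increases to a limit $E_\infty$.

Let $\delta_g:=(E_g-E_{g-1})^{1/2}$, and let $C$ denote constants that do not depend on $g$. Pinsker's inequality gives $\|b^g-b^{g-1}\|\le C\delta_g$. Since $y^{g+1}-y^g=\frac12(b^{g+1}-b^{g-1})$ and $\ell$ is Lipschitz,
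$$\|x^{g+1}-x^g\|\le C(\delta_g+\delta_{g+1}).$$
It remains to prove that $\sum_g\delta_g<\infty$.

Regard $E_g$ as the value of a function $E$ at the state $(x^g,\dots,x^{g-K+1})$. This function is real analytic on the relative interior of $X^K$. For $g\ge K$, the states lie in the compact subset $\ell(UX)^K$ of that interior. The gradient of $E$ with respect to $x^{g-k}$, taken within the affine hull of $X$, is $v_kPU(b^g-y^{g-k})$. Therefore, at the state of generation $g$,
$$\|\nabla E\|\le C\sum_{l=g-K+1}^g\delta_l\le C(E_g-E_{g-K})^{1/2}.$$

The Łojasiewicz inequality states that, near any point $\omega$, a real analytic function satisfies $|E-E(\omega)|^\gamma\le C\|\nabla E\|$ for some $\gamma\in[1/2,1)$ (see Absil et al., 2005). The limit set of the states is compact, and $E=E_\infty$ on it. Cover this set by finitely many such neighbourhoods and take the largest exponent. With $\epsilon_n:=E_\infty-E_{nK}$ and $\rho_n:=(\epsilon_{n-1}-\epsilon_n)^{1/2}$, we obtain $\epsilon_n^\gamma\le C\rho_n$ for large $n$.

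If some $\epsilon_n$ is zero, then $\delta_g$ is eventually zero. Otherwise $\rho_n>0$ for large $n$, and concavity gives, for some $\kappa>0$,
$$\epsilon_n^{1-\gamma}-\epsilon_{n+1}^{1-\gamma}\ge(1-\gamma)\frac{\rho_{n+1}^2}{\epsilon_n^{\gamma}}\ge\kappa\frac{\rho_{n+1}^2}{\rho_n}\ge\kappa(2\rho_{n+1}-\rho_n).$$
Summing over $n$ shows that $\sum_n\rho_n<\infty$. Hence $\sum_g\delta_g\le K\sum_n\rho_n<\infty$.

## Appendix G Proofs of Proposition 4 and Corollary 1

By Lemmas 2 and 3, (i) implies (ii) and (ii) implies (iii). Assume (iii), put $c:=w-m*w$, and let $(x^g)$ satisfy (4) in a zero-sum game with LQRE $x^*$. If $|m|=1$, let $d$ be the greatest common divisor of the support of $m$.

**Step 1: $\operatorname{Re}W>0$ on the closed unit disc, and if $|m|=1$, then $w$ is supported on multiples of $d$.**

On the unit circle, let $F(z):=1-\sum_jm_jz^j$. Since $c$ is even, $FW$ is real. We have $\operatorname{Re}F>0$ except at the zeros of $F$. There are no such zeros if $|m|<1$, and they are the $d$-th roots of unity if $|m|=1$.

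The rational function $B(z):=W(z)/W(1/z)$ has modulus one on the circle, so any singularities there are removable. We have $B=\overline F/F$ wherever $FW\ne0$, and by continuity wherever $F\ne0$. At these points $B\ne-1$. If $F(\zeta)=0$, then $F(\zeta z)=F(z)$. Hence $B(\zeta z)=B(z)$ identically, and $B(\zeta)=B(1)=1$. So $B$ omits the value $-1$ on the circle, and its winding number is zero.

On the circle, $B$ is the product, over the zeros $\omega$ of $W$, of the factors
$$\frac{1-z/\omega}{\overline{1-z/\omega}}.$$
Such a factor has winding number 0 if $|\omega|>1$, 1 if $|\omega|=1$, and 2 if $|\omega|<1$. Therefore all zeros of $W$ lie outside the closed disc.

On the circle we now have $W\ne0$ and $W/\overline W\ne-1$, so $\operatorname{Re}W\ne0$. Since $W(1)=1$, $\operatorname{Re}W$ is positive on the circle. By the minimum principle, it is positive on the disc.

Outside the closed disc, $B$ and $W$ have the same zeros, with the same multiplicities. If $|m|=1$ and $\zeta^d=1$, these zeros are therefore invariant under multiplication by $\zeta$. As $W(0)\ne0$, this gives $W(\zeta z)=W(z)$, which proves the last claim.

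**Step 2: some blocks of $K$ consecutive generations come arbitrarily close to $x^*$.**

Let $\langle\cdot\rangle$ be a Banach limit in $g$, that is, a positive shift-invariant linear functional on bounded sequences which extends the ordinary limit. Put $\xi^g:=x^g-x^*$. For $j\in\mathbb Z$, define
$$u(j):=\langle a(\xi^{g+j},\xi^g)\rangle,\qquad\varphi(j):=\sum_kw_ku(j+k)=\langle a(\xi^{g+j},y^g-x^*)\rangle .$$
The function $u$ is bounded and odd. With $\psi(x):=a(x,x^*)+h(x)$, equation (6) gives
$$\begin{aligned}
D(x^{g+j},x^g)&=a(\xi^g-\xi^{g+j},y^g-x^*)+\psi(x^g)-\psi(x^{g+j}),\\
D(x^*,x^g)+D(x^g,x^*)&=a(\xi^g,y^g-x^*).
\end{aligned}$$
Hence
$$\varphi(0)-\varphi(j)=\langle D(x^{g+j},x^g)\rangle,\qquad\varphi(0)\ge\langle\|\xi^g\|^2\rangle/\sigma .$$
Because $c$ is even and summable,
$$0=\sum_tc_tu(t)=(1-|m|)\varphi(0)+\sum_jm_j\langle D(x^{g+j},x^g)\rangle .$$
Every term on the right is nonnegative. If $|m|<1$, it follows that $\varphi(0)=0$.

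If $|m|=1$, then $\langle\|x^{g+j}-x^g\|\rangle=0$ for every $j$ in the support of $m$, by the Pinsker and Cauchy–Schwarz inequalities. The integers $j$ with this property form a group. They therefore include all multiples of $d$, and by Step 1 they include the support of $w$. For $k$ in that support,
$$u(k)=\langle a(\xi^{g+k}-\xi^g,\xi^g)\rangle=0 .$$
Again $\varphi(0)=0$.

In both cases $\langle\sum_{k<K}\|\xi^{g-k}\|^2\rangle=0$, so the limit inferior of this sum is zero.

**Step 3: $x^*$ is locally exponentially stable.**

Let $A:=\ell'(Ux^*)$ and $J:=AU$. The nonzero eigenvalues of $J$ are those of the skew-symmetric matrix $A^{1/2}UA^{1/2}$, so they are purely imaginary. In particular, $I-w_0J$ is invertible. By the implicit function theorem and the uniqueness in Lemma 1, $x^g$ is a smooth function of the preceding $K$ profiles when these are near $x^*$. The linearised recursion is
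$$\xi^g=J\sum_{k=0}^Kw_k\xi^{g-k}.$$
A nonzero characteristic root $\mu$ satisfies $\det(I-W(1/\mu)J)=0$. If $|\mu|\ge1$, then by Step 1 the number $1/W(1/\mu)$ would be an eigenvalue of $J$ with positive real part, which is impossible. So all roots have modulus below one, and $x^*$ is locally exponentially stable.

By Step 2, the sequence enters the basin of attraction of $x^*$. This proves Proposition 4.

**Proof of Corollary 1.** It suffices to find a nonzero Laurent polynomial $F_0$ such that $F_0(1)=0$, all nonconstant coefficients of $F_0$ are nonpositive, and $F_0W$ is invariant under $z\mapsto1/z$. Its constant coefficient is then positive. Dividing by that coefficient gives $1-\sum_jm_jz^j$ for a multiplier that satisfies (iii).

If $p=w_0\ge2/3$, write $W=p+qT$, where $T$ has nonnegative coefficients and $T(1)=1$. With $\tilde T(z):=T(1/z)$, take
$$F_0=(p+q\tilde T)(2-T-\tilde T)=2p-pT-(p-2q)\tilde T-qT\tilde T-q\tilde T^2 .$$

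If $w$ is convex, take $F_0(z)=W(1/z)(2-z-1/z)$. The coefficient of $z$ is $-w_0$. For $k\ge1$, the coefficient of $z^{-k}$ is $2w_k-w_{k-1}-w_{k+1}\le0$.

## Appendix H Proof of Proposition 5

The maxima exist because $w$ is summable. Lemmas 2 and 3 hold at any depth.

(i) There is a multiplier for which $c=w-m*w$ is odd. Then $c_0=0$, so
$$w_0=\sum_{k\ge1}m_{-k}w_k\le\max_{k\ge1}w_k .$$

(ii) There is a multiplier for which $c$ is even. For $k\ge1$ we have $c_k=c_{-k}=-(m*w)_{-k}\le0$, that is,
$$w_k\le\sum_jm_jw_{k-j}.$$
Suppose that the maximum of $w$ is attained at some $k\ge1$, and take the largest such $k$. Then $w_{k-j}\le w_k$ for all $j$, with strict inequality for $j<0$. The displayed inequality forces $|m|=1$ and $m_j=0$ for all $j<0$.

Consequently $(m*w)_t=0$ for $t\le0$. So $c_0=w_0$, and $c_t=0$ for $t<0$. By evenness, $c_t=0$ for $t>0$ as well. This gives $w_0=\sum_tc_t=1-|m|=0$, a contradiction.

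## Appendix I Proof of Lemma 4

Choose $\bar\sigma$ such that, for $\sigma>\bar\sigma$, the condition $\operatorname{mar}_s(Q)\ge\eta/4$ implies both
$$\|\ell(Q)-e_s\|\le\varepsilon\qquad\text{and}\qquad\|U(\ell(Q)-e_s)\|_\infty\le\eta/8 .$$
It then also implies $\operatorname{mar}_s(U(p\ell(Q)+q\bar x))\ge3\eta/4$.

For each $i$ and $t\ne s_i$, let $G_n:=Q_{n,i,s_i}-Q_{n,i,t}$. Let $\Delta_n$ and $Y_n$ be the same difference of coordinates for $U(p\ell(Q_n)+q\bar x)$ and for $\sum_{l=n_0}^{n-1}\lambda_lM_{l+1}$, respectively. By (7),
$$G_{n+1}-Y_{n+1}=(1-r\lambda_n)(G_n-Y_n)+r\lambda_n(\Delta_n-Y_n).$$
By Doob's maximal inequality and a union bound, the event that $\sup_n|Y_n|\le\eta/8$ for all $(i,t)$ has conditional probability at least $1-C\sum_{n\ge n_0}\lambda_n^2$.

On this event, we claim that $G_n-Y_n\ge\eta/2$ for all $(i,t)$ and all $n\ge n_0$. This holds at $n_0$. If it holds at $n$, then $\operatorname{mar}_s(Q_n)\ge3\eta/8$. Hence $\Delta_n-Y_n\ge5\eta/8$, and the claim holds at $n+1$. The margin therefore stays above $\eta/4$, which proves the lemma.

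## Appendix J Proof of Proposition 6

By compactness, there is $\eta>0$ such that $\operatorname{mar}_s(U(pe_s+q\bar x))\ge\eta$ for every $\bar x\in X$. In particular, $\operatorname{mar}_s(Ue_s)\ge\eta$. Take $\sigma>\bar\sigma$ as in Lemma 4.

Consider the event that, in each of the first $n_0$ periods of a generation, the two adaptive players meet and play $s$. On this event,
$$Q_{n_0}=Ue_s+(Q_0-Ue_s)\prod_{n<n_0}(1-\lambda_n).$$
By (1), we can fix $n_0$ such that $\operatorname{mar}_s(Q_{n_0})\ge\eta/2$ on the event and $C\sum_{n\ge n_0}\lambda_n^2\le1/2$. The event has a probability $\delta>0$ that depends on neither the generation nor $\bar x$.

By Lemma 4, conditional on all earlier generations, $\|x^g-e_s\|\le\varepsilon$ has probability at least $\delta/2$. The conditional Borel–Cantelli lemma proves the first statement. Under the additional assumptions, $x^g$ converges by Proposition 3, so its limit is within $\varepsilon$ of $e_s$.
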